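# A Smooth Vector Field for Saddle Point Problems with Matrix Constraints

Claude

*Autonomous unpublished manuscript*

Abstract— **We construct a smooth vector field that solves convex programs with a matrix inequality without projections or spectral decompositions. The field contains a shift parameter. For convex $C^3$ data and any positive shift, every trajectory converges to a saddle point of the Lagrangian whenever one exists. The same holds without shift if a strictly complementary saddle point exists. For linear and convex quadratic semidefinite programs with such a saddle point, the unshifted field converges exponentially from every initial condition, with constants polynomial in a condition number. A discretization with seven matrix products per step and a sufficiently small fixed step size has the same property.**

## I. INTRODUCTION

This paper is concerned with computing saddle points for convex programs

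$$\inf_x f(x)\quad\text{s.t. } G(x)\preceq 0,\tag{1}$$

where $x\in\mathbb R^n$ and $G(x)$ is a symmetric $m\times m$ matrix. A diagonal $G$ describes scalar constraints $g_i(x)\le0$, and an affine $G$ describes a semidefinite program. The Lagrangian is

$$L(x,\Lambda)=f(x)+\langle\Lambda,G(x)\rangle,\tag{2}$$

and saddle points are taken over $x\in\mathbb R^n$ and $\Lambda\succeq0$.

The classical dynamical system for this task is the flow of Arrow, Hurwicz and Uzawa [3]; see [5], [9], [14] for its modern analysis. It keeps the multiplier in its cone by a projection, which makes the field discontinuous. For scalar constraints, Dürr and Ebenbauer [8] replaced the projection by

$$\dot\lambda_i=\lambda_i g_i(x).\tag{3}$$

They assume strictly convex analytic data, a growth condition, strict feasibility and a unique saddle point. Their trajectories then approach a component of the equilibrium set, and only the saddle point is stable. A variant for linear programs with a unique saddle point is globally convergent and exponentially stable. They asked for weaker assumptions and suggested $\dot\Lambda=\frac12(G\Lambda+\Lambda G)$ for matrix multipliers.

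The matrix case meets an obstacle. Equation (3) has two useful readings. It says that $\frac{d}{dt}\log\lambda_i=g_i$, which provides a global Lyapunov function. It is also polynomial, so it can be linearized at a solution on the boundary of the cone. For noncommuting matrices these readings separate. The suggested equation is polynomial, but it amounts to gradient ascent in a factor $U$ of $\Lambda=UU^\top$, in which concavity is lost (see [4], [6] for such factorizations). The equation $\frac{d}{dt}\log\Lambda=G$, a Hessian gradient flow as in [2], keeps the Lyapunov function. However, it needs a matrix exponential and is not smooth up to the boundary.

We use a different multiplier equation. For affine $G$ and without shift, our system is

$$\begin{aligned}\dot x&=-\nabla L\big(x,\;R^2-G+R^{-1}GR+RGR^{-1}\big),\\ \dot R&=RGR+G^2,\end{aligned}\tag{4}$$

with $G=G(x)$ and $R\succ0$. It compares with earlier work as follows.

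Firstly, relative to [8], we allow matrix constraints, and every equilibrium is a saddle point. Convergence requires no strict convexity, analyticity, strict feasibility or uniqueness.

Secondly, splitting methods for linear semidefinite programs converge linearly near a strictly complementary limit [10], [12]. The closest work to ours is that of Ding and Yang [7]. Their method selects such a limit whenever one exists and then converges linearly from the start. We take three ideas from it: a barrier on the *sum* of multiplier and slack, a shift of that barrier, and a rank argument. Each of their steps uses a spectral update and a projection onto the semidefinite cone. We obtain these convergence guarantees from a field that is rational in the state, and our global result also covers nonlinear constraints. The new ingredient is a pair of algebraic identities, (11) below, which take the place of the projection.

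Finally, other methods also avoid eigenvalues. Modified barrier methods [13] solve an inner minimization problem, and polynomial filters [11] approximate the projection at a cost that grows with the accuracy. Our discretization has a single loop and a fixed cost per step, and its limit is exact.

The main contribution is thus a smooth system for matrix constraints that combines a global Lyapunov function with an exponential rate. The rate is global for linear and convex quadratic semidefinite programs with a strictly complementary saddle point.

Section II fixes the notation. Section III contains the vector field, the results and their proofs. Section IV gives examples, and Section V lists what remains open.

## II. BACKGROUND

We write $\mathbb S^m$ for the symmetric matrices and $\mathbb S^m_{++}$ for the positive definite ones. We set $\langle A,B\rangle=\operatorname{tr}A^\top B$ and $[A,B]=AB-BA$. Vectors and $m\times m$ matrices carry the Euclidean and Frobenius norms, and other linear maps carry the operator norm. Adjoints are denoted by $\top$ and pseudoinverses by $\dagger$. In $\nabla L$ and $\nabla^2L$, derivatives are taken in $x$ with the multiplier held fixed.

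The map $G$ is *convex* if $\langle\Gamma,G(\cdot)\rangle$ is convex for every $\Gamma\succeq0$. A pair $(y,\Gamma)$ is *complementary* if $G(y)\preceq0$, $\Gamma\succeq0$ and $\langle\Gamma,G(y)\rangle=0$. In that case $\Gamma G(y)=0$. The following is standard [15].

**Theorem 1:** Let $f$ and $G$ be convex and differentiable. Then $(y,\Gamma)$ is a saddle point of $L$ if and only if it is complementary and $\nabla L(y,\Gamma)=0$. In that case $y$ solves (1). The saddle points form a convex set.

A saddle point is *strictly complementary* if $\Gamma-G(y)\succ0$. It is *maximally complementary* if $\Gamma-G(y)$ has the largest rank among all saddle points.

Fix a shift $\epsilon\ge0$. For $R\succ0$ we always write

$$P=R^2,\qquad Y=(R+\epsilon I)^{-1}.$$

Let $r_i$ be the eigenvalues of $R$ and put $\varphi(P)=-\sum_i\int_0^{r_i}\frac{2s}{s+\epsilon}\,ds$. This function extends continuously to $P\succeq0$. For $\epsilon=0$ it is the regularizer $-2\operatorname{tr}P^{1/2}$ of [1]. Its gradient is $-Y$, so its Bregman distance is

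$$W(\tilde P,P)=\varphi(\tilde P)-\varphi(P)+\langle Y,\tilde P-P\rangle,\qquad \tilde P\succeq0.\tag{5}$$

Appendix VI-A proves two estimates. If the eigenvalues of $P^{1/2}$ and $\tilde P^{1/2}$ lie in $[a,b]$, then

$$\frac{\|\tilde P-P\|^2}{4b(b+\epsilon)^2}\le W\le\frac{\|\tilde P-P\|^2}{4a^3},\tag{6}$$

where the upper bound requires $a>0$. Moreover,

$$\langle Y,\tilde P\rangle+\tfrac14\sum_i\max(r_i-\epsilon,0)-2\operatorname{tr}\tilde P^{1/2}\le W\le\langle R^{-1},\tilde P\rangle+\operatorname{tr}R.\tag{7}$$

## III. MAIN RESULTS

Writing $G=G(x)$, we consider on $\mathbb R^n\times\mathbb S^m_{++}$ the system

$$\dot x=-M^{-1}\nabla L(x,\Lambda),\tag{8a}$$

$$\dot R=(R+\epsilon I)\big(G+R^{-1}G^2R^{-1}\big)(R+\epsilon I),\tag{8b}$$

where

$$\Lambda=R^2-G+R^{-1}GR+RGR^{-1},\qquad M=I+\nabla_x^2\langle Y,G(x)\rangle.\tag{9}$$

The initial values $x_0\in\mathbb R^n$ and $R_0\succ0$ are arbitrary. Three observations explain the construction.

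Firstly, if $R$ and $G$ commute, then $R^2=\Lambda-G$ is the sum of multiplier and slack. This sum is positive definite at a strictly complementary saddle point. Such a point therefore lies in the interior of the state space, even when its multiplier is singular.

Secondly, neither $\Lambda$ nor $-G$ is kept semidefinite. Instead, define

$$E=R^{-1}G,\qquad \hat S=EE^\top,\qquad\hat\Lambda=(R+E)(R+E)^\top,\qquad N=G+\hat S.\tag{10}$$

With $\chi=\|R^{-1/2}[G,R]R^{-1/2}\|^2$, we have

$$\Lambda+N=\hat\Lambda,\qquad\langle\Lambda,G\rangle=\langle P,N\rangle+\chi.\tag{11}$$

The first identity follows by expanding $\hat\Lambda$. The second follows from $\langle P,N\rangle=\langle P,G\rangle+\|G\|^2$ and $\chi=2\operatorname{tr}(R^{-1}GRG)-2\|G\|^2$. Thus adding the same matrix $N$ turns both $-G$ and $\Lambda$ into Gram matrices. Equation (8b) says that $\dot Y=-N$, so this correction has mean zero whenever $Y$ is bounded.

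Thirdly, $M$ accounts for the curvature of the constraint. Convexity gives $M\succeq I$, and $M=I$ if $G$ is affine.

Lemma 1 identifies the equilibria, Lemma 2 provides the Lyapunov function, and Lemma 3 shows that solutions exist for all time. Theorem 2 establishes global convergence. Theorems 3 and 4 give the rates.

**Assumptions:**

(A1) $f$ and $G$ are convex and of class $C^3$.

(A2) $L$ has a saddle point.

(A3) $L$ has a strictly complementary saddle point.

**Lemma 1:** Let (A1) hold. The equilibria of (8) are exactly the points $(y,(\Gamma-G(y))^{1/2})$, where $(y,\Gamma)$ is a strictly complementary saddle point.

*Proof:* At an equilibrium $N=0$, so $S:=-G=\hat S\succeq0$ and $RSR=S^2$. If $Sv=0$, then $SRv=0$. Hence $R$ preserves the kernel and the range of $S$. From $(S^{1/2}RS^{1/2})^2=S^3$ we get $R=S^{1/2}$ on the range. Therefore $R$ commutes with $G$, and $\Lambda=R^2-S$ equals $R^2$ on the kernel and $0$ on the range. Together with $\nabla L(x,\Lambda)=0$, this gives a strictly complementary saddle point.

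Conversely, at the stated points $R$ commutes with $G$, so $\Lambda=\Gamma$ and $RNR=G\Gamma=0$. ■

For a complementary pair $(y,\Gamma)$, put $B=G(y)-G(x)-G'(x)(y-x)$ and

$$V_{y,\Gamma}(x,R)=\tfrac12\|x-y\|^2+\langle Y,B\rangle+W(\Gamma-G(y),P).\tag{12}$$

Convexity gives $B\succeq0$, so all three terms are nonnegative.

**Lemma 2:** Let (A1) hold and let $(y,\Gamma)$ be complementary. Along (8),

$$\dot V_{y,\Gamma}=-\big(L(x,\Gamma)-L(y,\Gamma)\big)-\beta-\langle\Gamma,\hat S\rangle-\langle-G(y),\hat\Lambda\rangle-\chi,\tag{13}$$

where $\beta=L(y,\hat\Lambda)-L(x,\hat\Lambda)-\nabla L(x,\hat\Lambda)^\top(y-x)$. The last four subtracted terms are nonnegative. So is the first if $(y,\Gamma)$ is a saddle point.

*Proof:* By (5) and $\dot Y=-N$, we have $\dot W=\langle N,P-\Gamma+G(y)\rangle$. We treat the three summands using $\langle P,N\rangle=\langle\Lambda,G\rangle-\chi$, $N=G+\hat S$ and $N=\hat\Lambda-\Lambda$, respectively. Since $\langle\Gamma,G(y)\rangle=0$, this gives

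$$\dot W=\langle\Lambda-\Gamma,G-G(y)\rangle-\langle\Gamma,\hat S\rangle+\langle G(y),\hat\Lambda\rangle-\chi.\tag{14}$$

Next, $\dot B=G''(x)[\dot x,x-y]$. The first two terms of (12) therefore have derivative

$$\begin{aligned}(x-y)^\top M\dot x-\langle N,B\rangle&=\nabla f(x)^\top(y-x)+\langle\Lambda,G(y)-G-B\rangle-\langle N,B\rangle\\&=\nabla f(x)^\top(y-x)-\langle\hat\Lambda,B\rangle-\langle\Lambda,G-G(y)\rangle\\&=f(y)-f(x)-\beta-\langle\Lambda,G-G(y)\rangle.\end{aligned}$$

Adding (14) gives (13). The signs follow from $\hat S,\hat\Lambda\succeq0$ and the convexity of $L(\cdot,\hat\Lambda)$. ■

Identity (14) holds for any input signal $G(t)$. In control terms, the system from $G$ to $\Lambda$ is passive with respect to every complementary pair.

**Lemma 3:** Let (A1) hold and let $y$ be feasible for (1). Every solution of (8) exists for all $t\ge0$, remains in $\mathbb R^n\times\mathbb S^m_{++}$, and satisfies

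$$\tfrac{d}{dt}\operatorname{tr}R^{-1}\le\tfrac14\|R+\epsilon I\|^2.\tag{15}$$

The average $\bar x(t)=\frac1t\int_0^tx(\tau)\,d\tau$ satisfies

$$G(\bar x(t))\preceq\frac{R_0^{-1}}{t},\qquad f(\bar x(t))\le f(y)+\frac{V_{y,0}(x_0,R_0)}{t}.\tag{16}$$

Under (A2), $x$ and $R$ are bounded. Under (A3), $Y$ is bounded as well.

*Proof:* Completing the square gives

$$\tfrac{d}{dt}\operatorname{tr}R^{-1}=\tfrac14\|R+\epsilon I\|^2-\big\|(R+\epsilon I)(R^{-2}G+\tfrac12I)\big\|^2,$$

which proves (15). The pair $(y,0)$ is complementary, so

$$\dot V_{y,0}\le f(y)-f(x)\le\|\nabla f(y)\|\sqrt{2V_{y,0}}.$$

Hence $V_{y,0}$ is bounded on bounded time intervals. By (7) and (15), so are $x$, $R$ and $R^{-1}$, and the solution is global.

To obtain (16), integrate $G\preceq-\dot Y$ and $\dot V_{y,0}\le f(y)-f(x)$, and apply Jensen's inequality. The last two claims follow from (7), because the function (12) of a saddle point is nonincreasing. ■

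We come to the main convergence result. The limit of $R$ may be singular, and the field is not defined there. We therefore use time averages in place of the invariance principle.

**Theorem 2:** Let (A1) and (A2) hold. Suppose that $\epsilon>0$, or that $\epsilon=0$ and (A3) holds. Then every solution of (8) converges to a point $(x^*,R^*)$ such that

$$(x^*,\Lambda^*),\qquad\Lambda^*=(R^*)^2+G(x^*),$$

is a saddle point of $L$. If $\epsilon=0$, this saddle point is strictly complementary. If $\epsilon>0$ is below a threshold depending on the problem and on $(x_0,R_0)$, it is maximally complementary.

*Proof:* In both cases $x$, $R$ and $Y$ are bounded. Fix a saddle point $(y,\Gamma)$. For this and every other saddle point, each of the five terms in (13) is integrable over $[0,\infty)$. Write $\operatorname{av}_t(u)=\frac1t\int_0^tu\,d\tau$.

*Step 1: The averages of $\hat S$ and $\hat\Lambda$ become orthogonal.* Since $\dot Y=-G-\hat S$, we have $\operatorname{av}_t(G+\hat S)\to0$. Thus $\operatorname{av}_t(\hat S)$ is bounded. So is $\operatorname{av}_t(\hat\Lambda)$, because $\operatorname{tr}\hat\Lambda\le2\|R\|^2+2\operatorname{tr}\hat S$. Choose a sequence of times tending to infinity along which

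$$\operatorname{av}(\hat S)\to\bar S\succeq0,\qquad\operatorname{av}(\hat\Lambda)\to\bar\Lambda\succeq0,\qquad\operatorname{av}(G)\to-\bar S.$$

All averages below are taken along this sequence.

By (8a) and (11),

$$\tfrac{d}{dt}\big(x+G'(x)^\top Y\big)=M\dot x-G'(x)^\top N=-\nabla L(x,\hat\Lambda).$$

The differentiated quantity is bounded, so $\operatorname{av}(\nabla L(x,\hat\Lambda))\to0$. Appendix VI-B gives a constant $C$ with

$$\|\nabla L(y,\hat\Lambda)-\nabla L(x,\hat\Lambda)\|^2\le C(1+\operatorname{tr}\hat\Lambda)\,\beta.\tag{17}$$

By the Cauchy–Schwarz inequality, the average of this difference tends to zero. Hence $\nabla L(y,\bar\Lambda)=0$. Integrability of $\langle G(y),\hat\Lambda\rangle$ gives $\langle G(y),\bar\Lambda\rangle=0$, so $(y,\bar\Lambda)$ is a saddle point. Applying (13) to this new saddle point shows that $\langle\bar\Lambda,\hat S\rangle$ is integrable. Therefore $\langle\bar\Lambda,\bar S\rangle=0$.

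*Step 2: The solution is nearly block diagonal on average.* Let $\Pi$ be the orthogonal projector onto the range of $\bar S$, and let $\Pi'=I-\Pi$. Then $\Pi'\bar S=0$ and $\Pi\bar\Lambda=0$. Consequently,

$$\|E+\Pi R\|^2=\langle\Pi',\hat S\rangle+\langle\Pi,\hat\Lambda\rangle\tag{18}$$

has average tending to zero. Since

$$G+R\Pi R=R(E+\Pi R),\tag{19}$$

the average of $\frac12\|[\Pi,R]\|^2=\langle\Pi',R\Pi R\rangle$ tends to $\langle\Pi',\bar S\rangle=0$. There are thus times $t_k\to\infty$ with

$$\int_{t_k}^{t_k+1}\Big(\|E+\Pi R\|^2+\|[\Pi,R]\|^2+L(x,\Gamma)-L(y,\Gamma)\Big)dt\to0.\tag{20}$$

*Step 3: One limit point is a saddle point.* Translate these intervals to $[0,1]$. By (19) and (20), the difference between $N$ and $\Pi R^2\Pi-R\Pi R$ tends to zero in $L^1$. The latter matrix is $O(\|[\Pi,R]\|)$. Hence $\dot R\to0$ in $L^1$.

Along a subsequence, $R$ therefore converges uniformly to a constant $R^*\succeq0$ that commutes with $\Pi$. Since $Y$ is bounded, it converges uniformly to $Y^*=(R^*+\epsilon I)^{-1}$. From (19) and $\Lambda=R^2-G+ER+RE^\top$, we obtain in $L^2$

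$$G\to-\Pi(R^*)^2,\qquad\Lambda\to\Lambda^*:=\Pi'(R^*)^2.$$

In particular, $\dot x$ is bounded in $L^2$. By the Arzelà–Ascoli theorem, $x$ converges uniformly to a curve $\xi$ along a further subsequence. Passing to the limit in the integrated form of (8a) gives

$$\dot\xi=-\big(I+\nabla_x^2\langle Y^*,G(\xi)\rangle\big)^{-1}\nabla L(\xi,\Lambda^*).\tag{21}$$

Now $G(\xi)=-\Pi(R^*)^2$ is constant, and by (20) so is $L(\xi,\Gamma)$. Therefore $f(\xi)$ and $L(\xi,\Lambda^*)$ are constant. But (21) is a gradient flow of $L(\cdot,\Lambda^*)$, so $\nabla L(\xi,\Lambda^*)=0$. With $x^*=\xi(0)$, the pair $(x^*,\Lambda^*)$ is a saddle point, and $\Lambda^*-G(x^*)=(R^*)^2$.

*Step 4: The whole solution converges.* Since $Y$ is bounded, (5) and (12) show that $V_{x^*,\Lambda^*}\to0$ along the chosen times $t_k$. This function is nonincreasing, so it tends to zero as $t\to\infty$. By (6), $(x,R)\to(x^*,R^*)$. If $\epsilon=0$, boundedness of $Y$ gives $R^*\succ0$.

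For $\epsilon>0$ we use the rank argument of [7]. Choose $(y,\Gamma)$ maximally complementary and put $\tilde P=\Gamma-G(y)$. By (7) and $Y(0)\preceq R_0^{-1}$, we have $\langle Y^*,\tilde P\rangle\le C_0$ with $C_0>0$ independent of $\epsilon$. If $R^*$ has smaller rank than $\tilde P$, there is a unit vector $v\in\ker R^*\cap\operatorname{range}\tilde P$. Then $Y^*\succeq vv^\top/\epsilon$, so $C_0\ge\delta/\epsilon$, where $\delta$ is the smallest positive eigenvalue of $\tilde P$. This is impossible for $\epsilon<\delta/C_0$. ■

We turn to the rate. By (15), the smallest eigenvalue of a bounded $R(t)$ is at least of order $1/t$. An exponentially convergent solution must therefore have a limit with $R^*\succ0$. By Lemma 1, (A3) is thus *necessary* for exponential convergence of the state. We now show that it is also sufficient for linear and convex quadratic semidefinite programs, when the shift is zero or small.

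Fix a strictly complementary saddle point $(x^\circ,\Lambda^\circ)$ and put

$$P^\circ=\Lambda^\circ-G(x^\circ),\qquad Q=\nabla^2L(x^\circ,\Lambda^\circ),\qquad\mathcal A=G'(x^\circ).$$

From now on $\Pi$ is the orthogonal projector onto the range of $G(x^\circ)$, and $\Pi'=I-\Pi$. On $\mathbb R^n\times\mathbb S^m$ define the linear map

$$T(\xi,D)=\big(Q\xi,\;[\Pi,D],\;\mathcal A\xi+\Pi D\Pi,\;\mathcal A^\top(\Pi'D\Pi')\big).$$

The condition number $\kappa$ is the maximum of

$$2,\ m,\ \|Q\|,\ \|\mathcal A\|,\ \|\mathcal A^\dagger\|,\ \|T^\dagger\|,\ \|P^\circ\|,\ \|(P^\circ)^{-1}\|,\ \|R_0\|,\ \|R_0^{-1}\|,\ \|x_0-x^\circ\|.$$

It is always finite. Neither $\mathcal A$ nor $T$ needs to be injective.

**Theorem 3:** There is an absolute constant $\nu$ with the following property. Let $f$ be linear or convex quadratic, let $G$ be affine, let (A3) hold, and let $0\le\epsilon\le\kappa^{-\nu}$. Then the limit in Theorem 2 is strictly complementary, and for all $t\ge0$,

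$$\|x(t)-x^*\|+\|R(t)-R^*\|\le\kappa^\nu e^{-t/\kappa^\nu}.$$

*Proof:* In this proof and in that of Theorem 4, $a\lesssim b$ and $a=O(b)$ mean $\|a\|\le\kappa^Cb$ with an absolute constant $C$ that does not depend on $\nu$. We use the coordinates $z=(x,P)$ and write (8) as $\dot z=F(z)$. Here $B=0$, so (12) becomes

$$V(\tilde z,z)=\tfrac12\|x-\tilde x\|^2+W(\tilde P,P).$$

*Step 1: Uniform bounds.* Let $z^\circ=(x^\circ,P^\circ)$ and $\Omega=\{z:V(z^\circ,z)\le V(z^\circ,z_0)+1\}$. The solution stays in $\Omega$. By (7), $x-x^\circ$, $R$ and $Y$ are $O(1)$ there. If $\nu$ is large, the bound on $\epsilon$ also gives $R^{-1}=O(1)$. Hence, for some $\mu\in(0,1]$ with $1/\mu\lesssim1$,

$$\Omega\subset K_\mu:=\{z:\ P\succeq\mu I,\ \|z-z^\circ\|\le1/\mu\}.$$

On the compact convex set $K=K_{\mu/2}$, the maps $R$, $R^{-1}$, $Y$, $G$, $F$ and their first two derivatives are $O(1)$. The same holds for $V(\tilde z,\cdot)$ with $\tilde z\in K$. By (6), $\|z-\tilde z\|^2\lesssim V(\tilde z,z)\lesssim\|z-\tilde z\|^2$ on $K\times K$.

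Let $Z=(z^\circ+\ker T)\cap K$. Each $\tilde z\in Z$ corresponds to a strictly complementary saddle point, with multiplier $\Pi'\tilde P$ and slack $\Pi\tilde P$. In particular, $F=0$ on $Z$.

Let $d$ be the distance from $z\in\Omega$ to $z^\circ+\ker T$. If $d\le\mu/2$, the nearest point lies in $Z$. Otherwise $\|z-z^\circ\|\le2d/\mu^2$. In both cases $\operatorname{dist}(z,Z)\lesssim d$. Hence, on $\Omega$,

$$d^2\lesssim\min_{\tilde z\in Z}V(\tilde z,z)\lesssim d^2,\qquad F(z)=O(d).\tag{22}$$

*Step 2: Dissipation.* Put

$$\eta=\|E+\Pi R\|+\|[\Pi,R]\|+\|Q(x-x^\circ)\|.$$

For $\tilde z\in Z$, the multiplier is at least $\frac\mu2\Pi'$ and the slack is at least $\frac\mu2\Pi$. By (18), the third and fourth terms of (13) together are at least $\frac\mu2\|E+\Pi R\|^2$. The first term is at least $\|Q(x-x^\circ)\|^2/(2\kappa)$, because $Q\tilde x=Qx^\circ$. Finally, (19) and $[R\Pi R,R]=R[\Pi,R]R$ give

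$$\|[\Pi,R]\|\lesssim\sqrt\chi+\|E+\Pi R\|.$$

Thus, for every fixed $\tilde z\in Z$,

$$\eta^2\lesssim-\tfrac{d}{dt}V(\tilde z,z).\tag{23}$$

*Step 3: A strict Lyapunov function.* Let $q$ and $p$ be the third and fourth components of $T(z-z^\circ)$, that is,

$$q=G+\Pi P\Pi,\qquad p=\mathcal A^\top(\Pi'P\Pi'-\Lambda^\circ).$$

Both are $O(d)$. Substituting $E=-\Pi R+O(\eta)$ and $[\Pi,R]=O(\eta)$ into the definitions yields

$$q=O(\eta),\qquad N=O(\eta),\qquad\Lambda=\Pi'P\Pi'+O(\eta).$$

Consequently $\dot P=O(\eta)$ and $\dot x=-p+O(\eta)$. It follows that $\dot p=O(\eta)$ and $\dot q=-\mathcal Ap+O(\eta)$, and so

$$\tfrac{d}{dt}\langle q,\mathcal Ap\rangle\le-\tfrac12\|\mathcal Ap\|^2+O(\eta^2).\tag{24}$$

Since $p$ lies in the range of $\mathcal A^\top$, we have $\|p\|\le\kappa\|\mathcal Ap\|$. Therefore

$$d\le\kappa\|T(z-z^\circ)\|\lesssim\eta+\|\mathcal Ap\|.\tag{25}$$

As is usual for primal-dual flows (see [14]), we add a small cross term:

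$$U_{\tilde z}(z)=V(\tilde z,z)+\gamma\langle q,\mathcal Ap\rangle,\qquad U=\min_{\tilde z\in Z}U_{\tilde z}.$$

By (22)–(25), there are $\gamma,\alpha\in(0,1]$ with $1/\gamma,1/\alpha\lesssim1$ such that, on $\Omega$,

$$d^2\lesssim U\lesssim d^2,\qquad\langle\nabla U_{\tilde z}(z),F(z)\rangle\le-\alpha U(z)\quad(\tilde z\in Z).\tag{26}$$

Taking a minimizing $\tilde z$ shows that the upper right derivative of $U(z(t))$ is at most $-\alpha U$. Hence $d$ and $\|\dot z\|$ are $O(e^{-\alpha t/2})$. Integration gives the estimate, since $R$ is a Lipschitz function of $P$ on $K$. The limit lies in $Z$. ■

**Corollary 1:** Let (A1) and (A3) hold, let $\epsilon=0$, and suppose that $T$ is injective. Then the saddle point is unique. The corresponding equilibrium of (8) attracts every solution and is locally exponentially stable.

*Proof:* Let $M^\circ$ be the value of $M$ at the equilibrium. Consider the problem of minimizing $\frac12\xi^\top Q\xi+\nabla f(x^\circ)^\top\xi$ subject to $G(x^\circ)+\mathcal A\xi\preceq0$, written in the variable $(M^\circ)^{1/2}\xi$. Up to this change of variable, its flow has the same linearization as (8).

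For this quadratic problem $d=\|z-z^\circ\|$, so (26) gives exponential stability. The common Jacobian is therefore Hurwitz. A second saddle point would produce a segment of saddle points, and by Lemma 1 the equilibrium would not be isolated. Theorem 2 now gives global attraction. ■

For affine $G$, the only inverse in (4) is $R^{-1}$. It can be tracked by one step of Schulz's iteration [16]. In the following scheme $Y_k$ is a separate variable, and $G_k=G(x_k)$:

$$\begin{aligned}\Lambda_k&=R_k^2-G_k+Y_kG_kR_k+R_kG_kY_k,\\x_{k+1}&=x_k-h\big(\nabla f(x_k)+\mathcal A^\top\Lambda_k\big),\\R_{k+1}&=R_k+h\big(R_kG_kR_k+G_k^2\big),\\Y_{k+1}&=2Y_k-Y_kR_{k+1}Y_k.\end{aligned}\tag{27}$$

We start with $Y_0=R_0^{-1}$, for example $R_0=Y_0=I$. A step uses seven $m\times m$ matrix products and one evaluation each of $G$, $\mathcal A^\top$ and $\nabla f$.

**Theorem 4:** There is an absolute constant $\nu$ with the following property. Let $f$ be linear or convex quadratic, let $G$ be affine, let (A3) hold, and let $0<h\le\kappa^{-\nu}$. Then there is a strictly complementary saddle point $(x^*,\Lambda^*)$ such that, for all $k\ge0$,

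$$\|x_k-x^*\|+\|\Lambda_k-\Lambda^*\|\le\kappa^\nu e^{-kh/\kappa^\nu}.$$

*Proof:* We use the notation of the proof of Theorem 3 with $\epsilon=0$. Put

$$e_k=\|Y_k-R_k^{-1}\|,\qquad\theta_k=(1+U(z_0))^{1/2}(1-\alpha h/4)^k.$$

We show by induction that

$$R_k\succ0,\qquad z_k\in\Omega,\qquad U(z_k)\le\theta_k^2,\qquad e_k\le h\theta_k.\tag{28}$$

This holds for $k=0$. Suppose that it holds up to $k$. Then $d\lesssim\theta_k\lesssim1$ at $z_k$. By (22) and (27),

$$R_{k+1}-R_k=O(h\theta_k),\qquad z_{k+1}=z_k+hF(z_k)+O(h^2\theta_k).$$

For large $\nu$ we thus have $R_{k+1}\succ0$ and $z_{k+1}\in K$.

Let $\tilde z$ attain the minimum defining $U(z_k)$. Then $\nabla U_{\tilde z}(z_k)=O(\theta_k)$. Taylor's formula on $K$, together with (26) and Lemma 2, gives

$$U(z_{k+1})\le(1-\alpha h)\theta_k^2+O(h^2\theta_k^2),$$

$$V(z^\circ,z_{k+1})\le V(z^\circ,z_k)+O(h^2\theta_k).$$

For large $\nu$ the first bound is at most $\theta_{k+1}^2$. The errors in the second, summed over all steps so far, are $O(h)$ and hence at most $1$. So $z_{k+1}\in\Omega$. Finally,

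$$R_{k+1}^{-1}-Y_{k+1}=(R_{k+1}^{-1}-Y_k)R_{k+1}(R_{k+1}^{-1}-Y_k)$$

gives $e_{k+1}\lesssim h^2\theta_k^2$, so $e_{k+1}\le h\theta_{k+1}$ for large $\nu$. None of these requirements on $\nu$ depends on $k$, and (28) follows.

The increments $z_{k+1}-z_k$ are $O(h\theta_k)$, and $d\to0$. Therefore $z_k$ converges to a point of $Z$ with error $O(\theta_k)$. The same bound holds for $\Lambda_k$, because $e_k\le h\theta_k$. ■

With $h=\kappa^{-\nu}$, accuracy $\delta$ is reached after $\operatorname{poly}(\kappa)\log(1/\delta)$ steps, for $\delta\le\frac12$. This is not a polynomial bound in the input size, since $\kappa$ can be very large. Unlike the step size in [7], our $h$ also depends on quantities that are not known in advance.

## IV. EXAMPLES

For a linear program with cost $c^\top x$ and constraints $g_i=a_i^\top x-b_i\le0$, take $\epsilon=0$ and $R_0$ diagonal. Then $R$ remains diagonal, and (8) becomes the cubic system

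$$\dot x=-c-\sum_i(r_i^2+g_i)a_i,\qquad\dot r_i=g_i(r_i^2+g_i).$$

By the Goldman–Tucker theorem, every solvable linear program has a strictly complementary solution. Theorem 3 thus gives exponential convergence for all of them, including degenerate ones and those with unbounded solution sets.

Next, minimize $x\in\mathbb R$ subject to $C-xI\preceq0$, where $C\in\mathbb S^m$. The inverses in (4) cancel under the trace, leaving

$$\dot x=\operatorname{tr}(R^2+C-xI)-1,\qquad\dot R=R(C-xI)R+(C-xI)^2.$$

Assumption (A3) holds for every $C$. Hence $x(t)$ converges exponentially to the largest eigenvalue of $C$. The matrix $R^2+C-xI$ converges to a positive semidefinite matrix of trace one whose range is the entire corresponding eigenspace.

Finally, the example in [8] minimizes $(x_1-1)^2+(x_2-2)^2$ subject to $(x_1-1)^2+x_2^2\le2$ and $(x_1+1)^2+x_2^2\le2$. Its only saddle point is $x^*=(0,1)$, $\Lambda^*=\operatorname{diag}(0,1)$. Both constraints are active, so (A3) fails. Theorem 2 gives convergence from every initial condition for any $\epsilon>0$, while (15) shows that $R$ converges no faster than $1/t$.

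## V. SUMMARY AND FUTURE WORK

The smooth system (8) with a positive shift solves every convex $C^3$ program of the form (1) that has a saddle point. Without shift, it converges whenever a strictly complementary saddle point exists. For linear and convex quadratic semidefinite programs, that condition is equivalent to exponential convergence of the unshifted state. It also yields a linearly convergent iteration built from matrix products.

Three questions remain. For $\epsilon=0$ without (A3), we have proved boundedness and the estimates (16), but not convergence of the trajectory. We have not determined the best exponent $\nu$. An adaptive step size rule for (27), together with numerical tests, would be needed to judge its practical value.

## VI. APPENDIX

### A. Proof of (6) and (7)

A variation $\delta P$ changes $R$ by the solution of $R\,\delta R+\delta R\,R=\delta P$, and it changes $\nabla\varphi=-Y$ by $Y\,\delta R\,Y$. The Hessian of $\varphi$ therefore has the eigenvalues

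$$\frac{1}{(r_i+\epsilon)(r_j+\epsilon)(r_i+r_j)}.$$

Taylor's formula on the segment from $P$ to $\tilde P$ gives (6) for $\tilde P\succ0$. The lower bound extends to singular $\tilde P$ by continuity.

Integration by parts gives

$$W=\langle Y,\tilde P\rangle+\varphi(\tilde P)+\sum_i\int_0^{r_i}\frac{s^2}{(s+\epsilon)^2}\,ds.$$

The integrand lies in $[0,1]$ and is at least $\frac14$ for $s\ge\epsilon$. Together with $-2\operatorname{tr}\tilde P^{1/2}\le\varphi(\tilde P)\le0$ and $Y\preceq R^{-1}$, this proves (7).

### B. Proof of (17)

Fix a ball containing $y$ and the trajectory of $x$. Put $\psi=L(\cdot,\hat\Lambda)$ and $v=\nabla\psi(y)-\nabla\psi(x)$. There is a constant $C_1$ such that $\ell=C_1(1+\operatorname{tr}\hat\Lambda)$ bounds $\|v\|$ and also bounds $\|\nabla^2\psi\|$ on the ball enlarged by one.

The function $w\mapsto\psi(w)-\psi(x)-\nabla\psi(x)^\top(w-x)$ is nonnegative. At $y$ it has value $\beta$ and gradient $v$. Evaluating it at $y-v/\ell$ gives $0\le\beta-\|v\|^2/(2\ell)$, which is (17).
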